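# Joint Oracle Complexity Bounds for Split Equality Problems with One Non-Lipschitz Pseudomonotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study split equality problems in real Hilbert spaces in which one constraint is a variational inequality with a pseudomonotone operator $A$ and the others are known closed convex sets. Evaluations of $A$ and applications of the linear coupling are counted separately, and all other computation is free. Suppose that the coupling and some solution have norm at most one, and that $A$ varies by at most $\varepsilon/4$ over distance $\delta$. When the variational inequality is posed on the whole space, we give a deterministic method that reaches operator residual $\varepsilon$ and constraint violation $\tau$ with $\widetilde O(\tau^{-1})$ applications of the coupling and $\widetilde O(\delta^{-2}+\tau^{-3})$ evaluations of $A$. In infinite dimensions, deterministic methods need $\Omega(\tau^{-1})$ and $\widetilde\Omega(\delta^{-2})$ of these operations in the worst case. Thus, for $\delta\le\tau^{3/2}$, a single method is optimal in both counts up to logarithms. At equal tolerances, this conclusion covers every Hölder exponent up to $2/3$. The upper bounds extend to inconsistent couplings and, with an additional factor in the number of evaluations, to variational inequalities on arbitrary closed convex sets.

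**Keywords** Split equality problems · Variational inequalities · Pseudomonotone operators · Non-Lipschitz operators · Oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 65K15 · 90C60

## 1 Introduction

Throughout, $\mathcal C$ denotes a nonempty closed convex set in a real Hilbert space $\mathcal H$. Given $A:\mathcal H\to\mathcal H$, the *variational inequality problem* (VIP) asks for $z\in\mathcal C$ with

$$\langle Az,v-z\rangle\ge0,\quad\forall v\in\mathcal C.\tag{1.1}$$

Its solutions form the set $VI(\mathcal C,A)$.

**Definition 1.1** The operator $A$ is called

(i) *monotone* if $\langle Av-Au,v-u\rangle\ge0$ for all $u,v\in\mathcal H$;

(ii) *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$ for all $u,v\in\mathcal H$.

Problem (1.1) is usually treated by extragradient methods such as that of Tseng [19]. For a class that includes pseudomonotone operators with Hölder exponent $\nu$, Dang and Lan [3] obtained residual $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ iterations. Wang, Liu and Yang [20] analyzed a self-adaptive Tseng method for uniformly continuous operators, allowing its step sizes to tend to zero.

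The *split equality problem* (SEP), studied by Moudafi and Al-Shemas [15], couples two feasibility problems through bounded linear maps $\mathcal F_i:\mathcal H_i\to\mathcal H_3$:

$$\text{find } x\in\mathcal S_1\subset\mathcal H_1 \text{ and } y\in\mathcal S_2\subset\mathcal H_2 \text{ with } \mathcal F_1x=\mathcal F_2y.\tag{1.2}$$

Latif and Eslamian [11] took each $\mathcal S_i$ to be the set of common solutions of a monotone Lipschitz VIP, an equilibrium problem and a fixed point problem for a nonexpansive semigroup. Mewomo, Ogwo and Alakoya [14] passed to uniformly continuous pseudomonotone operators and added inertia in order to gain speed. They give no rate. This leaves a basic question: how fast can such a problem be solved, and does speed in the linear part have to be paid for in the nonlinear part?

We consider the problem

$$\text{find } z\in VI(\mathcal C,A)\cap\mathcal Z \text{ with } Gz=0,\tag{1.3}$$

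where $\mathcal Z$ is closed and convex and $G:\mathcal H\to\mathcal H_3$ is bounded and linear. To put (1.2) in this form, take $z=(x,y)$ and $Gz=\mathcal F_1x-\mathcal F_2y$. A constraint $x\in VI(\mathcal C_1,A_1)$ corresponds to $Az=(A_1x,0)$ and $\mathcal C=\mathcal C_1\times\mathcal H_2$, and $\mathcal Z$ collects the remaining constraints. We regard $\mathcal C$ and $\mathcal Z$ as known, and we count calls to $A$ separately from calls to $G$ and $G^*$.

Let $\tau$ be the tolerance for the coupling, and let $\delta$ be a distance over which $A$ varies by a fraction of the target residual. The usual Fejér argument gives bounds of order $\tau^{-2}$ and $\delta^{-2}$ for the two counts. Linear equations alone need only order $\tau^{-1}$ products [16].

For convex and monotone problems, an accelerated count for one component can be combined with an undiminished efficiency for the other. This is achieved by the sliding methods of Lan [8] and of Lan and Ouyang [9], which are the closest earlier results. Emelyanov et al. [5] developed an extragradient form of sliding for nonmonotone sums of operators.

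Accelerated sliding returns an average of many points and uses convexity or monotonicity to add up the errors made at those points. Pseudomonotonicity controls only signs, so these errors cannot be added. Solving the VIP afresh at each point would *multiply* the number of evaluations by a power of $1/\tau$. We show that an *additive* term suffices.

Assume that $\|G\|\le1$, that a solution lies in the unit ball, and that $A$ is pseudomonotone and varies by at most $\varepsilon/4$ over distance $\delta$. Our results are as follows, with tildes hiding logarithmic factors.

(i) For $\mathcal C=\mathcal H$, our method reaches residual $\varepsilon$ and constraint violation $\tau$ with $O(\tau^{-1}\ln^2(1/\tau))$ calls to $G$ and $G^*$ and $\widetilde O(\delta^{-2}+\tau^{-3})$ calls to $A$ (Theorem 4.7).

(ii) For $\mathcal C=\mathcal H$ and $\delta\le\tau^{3/2}$, both counts are optimal up to logarithms among deterministic methods with dimension-free guarantees (Theorem 5.3). For Hölder exponent $\nu\le2/3$ and $\tau=\varepsilon$, the optimal pair is $\widetilde\Theta(\varepsilon^{-1})$ and $\widetilde\Theta(\varepsilon^{-2/\nu})$.

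(iii) For general $\mathcal C$, the bound on calls to $A$ acquires a factor at most polynomial in $1+\varepsilon^{-1}\sup_{\|z\|\le4}\|Az\|$. The bound on calls to $G$ is unchanged.

(iv) The coupling need not be consistent (Corollary 4.8). No Lipschitz or weak continuity assumption on $A$ is used.

These are statements about oracle complexity at a prescribed accuracy. Unlike the algorithm in [14], our method uses known bounds on the data and treats only one pseudomonotone operator through evaluations. It also performs expensive auxiliary computations, which we do not count.

Two ingredients appear to be new. The first is a sampling procedure that works against every comparison point, even one chosen afterwards (Lemma 4.3). The second is a restricted transitivity property of pseudomonotone operators (Lemma 4.6). Among the known tools, normalized steps come from quasiconvex minimization (see [7]), and our treatment of $G$ is modelled on conjugate directions. The dyadic estimates follow the proof of the Rademacher–Menshov inequality. Local steps were used in [1] to supply strict cuts to a cutting-plane method for VIPs.

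Section 2 collects the tools, Section 3 describes the method, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $B(z,t)$ for a closed ball and $P_X$ for the metric projection onto a closed convex set $X$. Put $\operatorname{sgn}v=v/\|v\|$ for $v\ne0$ and $\operatorname{sgn}0=0$, and define

$$n(z)=\operatorname{sgn}(Az).$$

If $z^+=P_X(z-t\,n(z))$ with $t>0$, then

$$\|z^+-v\|^2\le\|z-v\|^2-2t\langle n(z),z-v\rangle+t^2,\quad\forall v\in X.\tag{2.1}$$

If $A$ is pseudomonotone, contraposition in Definition 1.1(ii) gives

$$\langle n(u),v-u\rangle>0\implies\langle n(v),v-u\rangle>0.\tag{2.2}$$

The next fact is known (see [4]) and needs no continuity.

**Lemma 2.1** *Let $A$ be pseudomonotone and let $R$ be nonempty, bounded, closed and convex. Then some $u^*\in R$ satisfies $\langle n(v),v-u^*\rangle\ge0$ for all $v\in R$.*

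*Proof* For $v\in R$, the set $F(v)=\{u\in R:\langle n(v),v-u\rangle\ge0\}$ is weakly compact. Suppose that a convex combination $u$ of $v_1,\dots,v_m$ lies in none of the sets $F(v_i)$. By (2.2), $\langle n(u),u-v_i\rangle>0$ for every $i$, and averaging gives $0>0$. Hence $\operatorname{conv}\{v_i\}\subset\bigcup_iF(v_i)$. By Fan's lemma [6], compact sets with this covering property have a common point. □

**Lemma 2.2** [13] *For a probability measure with a log-concave density on a Euclidean space, every closed half-space containing the centroid has measure at least $1/e$.*

**Definition 2.3** A *cut* is a pair $(c,a)\in\mathcal H\times\mathcal H$ with $\|a\|\le1$. Given $\gamma>0$, the cut is *deep for $q$* if $\langle a,c-q\rangle\ge\gamma$.

The following lemma is a Gaussian form of the center-of-gravity method [12, 18]. Its entropy estimate is familiar from margin bounds in learning theory [10]. What matters here is that the dimension and the width enter additively.

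**Lemma 2.4** *Let $0<\gamma\le h\le1/2$, let $W\subset\mathcal H$ be a subspace of dimension $d\le1/\gamma$, and let $\xi\perp W$. There is a deterministic rule $\mathrm{CUT}(W,\xi,h)$ that successively presents points $c_t$ and receives arbitrary answers $a_t\in B(0,1)$, with the following properties.*

(i) *It presents $O\big((d+h^2/\gamma^2)\ln(1/\gamma)\big)$ points, all satisfying $\operatorname{dist}(c_t-\xi,W)\le2h$.*

(ii) *If $\|q\|\le4$ and $\operatorname{dist}(q-\xi,W)\le h$, then at least one of the cuts $(c_t,a_t)$ is not deep for $q$.*

*Proof* Translate by $-\xi$. The points in (ii) then satisfy $\|P_Wq\|\le4$ and $\operatorname{dist}(q,W)\le h$. For a large absolute constant $K$, put

$$T=\big\lceil K(d+h^2/\gamma^2)\ln(1/\gamma)\big\rceil,\qquad\varsigma^2=\frac{\gamma^2}{2\ln(2T)}.$$

For a finite-dimensional subspace $X\supset W$, let $\mu$ be the centered Gaussian measure on $X$ with variance $1$ along $W$ and variance $\varsigma^2$ orthogonally to $W$. Put

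$$\Pi_t=\{x:\langle a_i,x-c_i\rangle\le0\text{ for all }i\le t\}.$$

Take $X$ to contain $a_1,\dots,a_t$, and let $c_{t+1}$ be the centroid of $\mu$ restricted to $\Pi_t$. Neither this centroid nor $\mu(\Pi_t)$ depends on $X$, since enlarging $X$ only adds independent centered coordinates. By Lemma 2.2, $\mu(\Pi_t)$ stays positive.

Perform $T$ such steps. If $\operatorname{dist}(c_t,W)>2h$, do not present $c_t$, but answer it internally by $a_t=\operatorname{sgn}(c_t-P_Wc_t)$. This cut is deep for every $q$ in (ii). Property (i) is now clear.

Suppose that (ii) fails for some $q$. Then all $T$ cuts are deep for $q$, so every $a_t$ is nonzero. Lemma 2.2 gives

$$\mu(\Pi_T)\le(1-1/e)^T\le e^{-T/e}.$$

Let $\mu'$ be the Gaussian measure on $X$ with mean $P_Xq$ and covariance $\varsigma^2I$. Under $\mu'$, each inequality defining $\Pi_T$ fails with probability at most $e^{-\gamma^2/(2\varsigma^2)}=1/(2T)$. Hence $\mu'(\Pi_T)\ge1/2$. The log-sum inequality and the formula for the relative entropy of Gaussian measures give

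$$\mu'(\Pi_T)\ln\frac1{\mu(\Pi_T)}-\ln2\ \le\ \mathrm{KL}(\mu'\,\|\,\mu)\ \le\ d\ln\frac1\varsigma+8+\frac{h^2}{2\varsigma^2}.$$

Therefore

$$T/e\le2d\ln(1/\varsigma)+18+2(h^2/\gamma^2)\ln(2T).$$

Both $\ln(2T)$ and $\ln(1/\varsigma)$ are $O(\ln K\cdot\ln(1/\gamma))$. The right side is thus $O(T\ln K/K)$, which is impossible for large $K$. □

## 3 Proposed Method

Fix $\varepsilon>0$ and $\tau\in(0,1/2]$. For $z\in\mathcal C$, define

$$\operatorname{res}(z)=\frac1\tau\max\{\langle Az,z-v\rangle:v\in\mathcal C,\ \|v-z\|\le\tau\}.$$

This residual vanishes exactly on $VI(\mathcal C,A)$, and it equals $\|Az\|$ when $\mathcal C=\mathcal H$.

**Assumption 3.1**

(a) *The sets $\mathcal C,\mathcal Z\subset\mathcal H$ are nonempty, closed and convex, and $G:\mathcal H\to\mathcal H_3$ is linear with $\|G\|\le1$.*

(b) *The operator $A:\mathcal H\to\mathcal H$ is pseudomonotone. For a given $\delta\in(0,1/2]$, we have $\|Az-Az'\|\le\varepsilon/4$ whenever $\|z-z'\|\le\delta$.*

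(c) *For a given integer $\kappa\ge1$, we have $\|Az\|\le\kappa\operatorname{res}(z)$ whenever $z\in\mathcal C\cap B(0,4)$ and $\operatorname{res}(z)>\varepsilon$.*

(d) *For a given $\alpha\ge0$, there exists $p\in VI(\mathcal C,A)\cap\mathcal Z$ with $\|p\|\le1$ and $\|Gp\|\le\alpha$.*

Problem (1.3) is the case $\alpha=0$. If $\mathcal C=\mathcal H$, then (c) holds with $\kappa=1$. In general it holds for every positive integer $\kappa\ge\varepsilon^{-1}\sup_{\|z\|\le4}\|Az\|$, and this supremum is finite by (b).

**Algorithm 3.2**

**Step 0:** Put $r=\tau/5$, and let $L$ be the least positive integer with $2^Lr\ge4(L+1)^2$. Set

$$N=2^L,\qquad h=\frac2N,\qquad h_i=2^{i/2}h,\qquad\beta=(L+1)Nh^2,\qquad\ell=\frac1{\kappa^2\sqrt N},$$

$$s=\min\Big\{\frac\delta{7\kappa},\frac{\ell r}{40\kappa^2}\Big\},\qquad\sigma=\frac s{10},\qquad\gamma=\frac s{80},\qquad J=100\kappa^2,\qquad J'=\big\lceil(600\kappa/r)^2\big\rceil.$$

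Let $W_1=\{0\}$. Steps 1–3 form *stage $k$* and are carried out for $k=1,\dots,N$.

**Step 1:** Let $P_k$ be the orthogonal projection of $\mathcal H_3$ onto $G(W_k)$, and put

$$f_k(c)=\max\big\{\|c\|-2,\ \operatorname{dist}(c,\mathcal C)-s,\ \operatorname{dist}(c,\mathcal Z)-r,\ \|P_kGc\|-\alpha-r\big\}.$$

During this stage, answer each presented point $c$ as follows.

- If $f_k(c)>0$, answer with a subgradient $a\in\partial f_k(c)$.
- Otherwise, record $y=P_{\mathcal C}c$ as a *sample*, and answer with the vector $a$ given by

$$y_0=y,\qquad y_{j+1}=P_{\mathcal C}(y_j-\sigma n(y_j))\quad(0\le j<J),\qquad a=\frac{c-y_J}{2J\sigma}.\tag{3.1}$$

In the second case, we call $(c,a)$ the cut of the sample.

**Step 2:** For $\xi\perp W_k$, define procedures $D_0(\xi),\dots,D_L(\xi)$ recursively.

- $D_0(\xi)$ runs $\mathrm{CUT}(W_k,\xi,h)$. Let $Y$ be the set of $q\in B(0,2)$ for which all cuts of this run are deep. If $Y$ is empty, output $0$. Otherwise output $h\operatorname{sgn}v$, where $v$ is the element of least norm in $(I-P_{W_k})(Y-\xi)$.
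- $D_{i+1}(\xi)$ computes $b'=D_i(\xi)$ and then $b''=D_i(\xi+b')$. It outputs $h_{i+1}\operatorname{sgn}(b'+b'')$.

Compute $b_k=D_L(0)$. Define $S_k(e)=\sum_b\langle b,e\rangle^2$, where $b$ runs over the outputs of all calls, at all levels, made in this stage.

**Step 3:** Start from the subspace $W_k+\mathbb Rb_k$. As long as some unit vector $e$ orthogonal to the current subspace satisfies $\sum_{j\le k}S_j(e)>\beta$, adjoin it. Call the resulting subspace $W_{k+1}$.

**Step 4:** After stage $N$, let $W=W_{N+1}$ and let $P$ be the orthogonal projection onto $G(W)$. Put

$$R_0=\{v\in\mathcal C:\|v\|\le3,\ \operatorname{dist}(v,\mathcal Z)\le2r,\ \operatorname{dist}(v,W)\le r,\ \|PGv\|\le\alpha+2r\}.$$

If $R_0$ is empty, report failure. Otherwise put $R=\{v\in\mathcal C:\operatorname{dist}(v,R_0)\le r\}$.

**Step 5:** Run $\mathrm{CUT}(W,0,2r)$. For each presented point $c$, compute

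$$u_0=P_Rc,\qquad u_{t+1}=P_R\Big(u_t-\frac s{4\sqrt{J'}}\,n(u_t)\Big)\quad(0\le t<J').$$

If $\|u_t-c\|>s/2$ for some $t\le J'$, answer with $\operatorname{sgn}(c-u_t)$ for the first such $t$. Otherwise stop the run and set $u=u_0$.

**Step 6:** Evaluate $A$ at $u$ and at $(1-\ell)u+\ell y$ for every sample $y$. Return one of these points whose residual is at most $\varepsilon$. If there is none, report failure.

**Remark 3.3** Since $r\le1/10$, we have $L\ge13$. The minimality of $L$ gives $Nr<8L^2$, and hence $s\le r/(40\sqrt N)\le L^2h/(10\sqrt N)\le h$. Consequently,

$$N=O\big(\tau^{-1}\ln^2(1/\tau)\big),\qquad2(L+1)^2h\le r,\qquad s\le h,\qquad2N\le1/\gamma.\tag{3.2}$$

All answers in Step 1 have norm at most one, because $f_k$ is convex and $1$-Lipschitz and $\|c-y_J\|\le s+J\sigma\le2J\sigma$.

**Remark 3.4** In stage $k$, the procedure $D_i$ is called $2^{L-i}$ times. Its outputs are orthogonal to $W_k$ and have norm $h_i$ or $0$. The squared norms of all outputs of one stage therefore sum to at most $\beta$.

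The vectors $e$ adjoined in Step 3, over all stages, are orthonormal. By Bessel's inequality there are at most $N$ of them. Thus $\dim W_k\le2N$, and every use of Lemma 2.4 is legitimate. We also have

$$S_k(e)\le\beta\|e\|^2\ \text{ for all }e,\qquad\sum_{j<k}S_j(e)\le\beta\|e\|^2\ \text{ for }e\perp W_k.\tag{3.3}$$

Every argument $\xi$ of $D_0$ in stage $k$ is a sum of outputs from distinct levels below $L$. Hence

$$\|\xi\|\le3\sqrt N\,h,\qquad\langle\xi,e\rangle^2\le L\,S_k(e)\ \text{ for all }e.\tag{3.4}$$

**Remark 3.5** Whenever a vector $e$ is added to a basis of the growing subspace, we compute $Ge$ and $G^*Ge$. No other calls to $G$ or $G^*$ are needed. Indeed, the numbers $\langle Gc,Ge\rangle=\langle c,G^*Ge\rangle$ determine $P_kGc$, and $G^*$ is known on $G(W_k)$.

## 4 Convergence Analysis

Parts (a)–(c) of Assumption 3.1 are in force throughout this section. Part (d) is used only where $p$ appears.

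**Lemma 4.1** *Let $\|q\|\le2$. If all cuts made during a call $D_i(\xi)$ are deep for $q$, then its output $b$ satisfies $\|b\|=h_i$ and $\langle b,q-\xi\rangle\ge h_i^2$.*

*Proof* For $i=0$ we have $q\in Y$. The set $(I-P_{W_k})(Y-\xi)$ is convex and weakly compact, and it misses $B(0,h)$ by Lemma 2.4. Its element $v$ of least norm therefore satisfies $\|v\|>h$ and $\langle v,q-\xi\rangle\ge\|v\|^2$. This proves the case $i=0$.

If the claim holds at level $i$, then

$$\langle b'+b'',q-\xi\rangle\ge2h_i^2+\langle b',b''\rangle=h_i^2+\tfrac12\|b'+b''\|^2\ge h_{i+1}\|b'+b''\|.$$

The middle expression is positive, so $b'+b''\ne0$. The claim follows at level $i+1$. □

We next record some elementary estimates. Let $y$ be a sample produced by $D_0(\xi)$ in stage $k$. Since $f_k(c)\le0$ and $\|y-c\|\le s\le h$,

$$y\in\mathcal C,\qquad\|y\|\le3,\qquad\operatorname{dist}(y,\mathcal Z)\le2r,\qquad\operatorname{dist}(y-\xi,W_k)\le3h.\tag{4.1}$$

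Moreover, $\|P_kGy\|\le\alpha+r+h$, and $(I-P_k)G$ vanishes on $W_k$. Thus

$$\|Gy-(I-P_k)G\xi\|\le\alpha+r+4h.\tag{4.2}$$

In the same way, $\|Gv\|\le\|PGv\|+\operatorname{dist}(v,W)$ for all $v$. Applying this on $R_0$, we see that every $v\in R$ satisfies

$$\|v\|\le4,\qquad\operatorname{dist}(v,\mathcal Z)\le3r,\qquad\operatorname{dist}(v,W)\le2r,\qquad\|Gv\|\le\alpha+4r.\tag{4.3}$$

A single sample may violate the coupling by order $N^{-1/2}$. The next lemma shows that these violations cancel, however the samples are selected.

**Lemma 4.2** *Let $\mathcal I\subset\{1,\dots,N\}$ have at least $N/2$ elements, and let $y^k$ be any sample of stage $k$ for each $k\in\mathcal I$. Then the arithmetic mean $\bar y$ of these samples belongs to $R_0$.*

*Proof* By (4.1) and convexity, only the last two conditions defining $R_0$ require proof. Let $\xi_k$ be the argument of the call of $D_0$ that produced $y^k$.

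For a unit vector $e\perp W$, (3.3) and (3.4) give $\sum_{k\in\mathcal I}\langle\xi_k,e\rangle^2\le L\beta$. By (4.1), the Cauchy–Schwarz inequality and (3.2),

$$\operatorname{dist}(\bar y,W)\le3h+\sqrt{2L\beta/N}\le3h+\sqrt2(L+1)h\le r.$$

Now fix a unit vector $\lambda\in\mathcal H_3$. Put $\lambda_j=(P_{j+1}-P_j)\lambda$ for $j<N$ and $\lambda_N=(I-P_N)\lambda$. These vectors are mutually orthogonal, and $(I-P_k)\lambda=\sum_{j\ge k}\lambda_j$.

A *dyadic block* is a subset of $\{1,\dots,N\}$ of the form $\{t2^i+1,\dots,(t+1)2^i\}$. For such a block $\Delta$, put $\lambda_\Delta=\sum_{j\in\Delta}\lambda_j$. Each index belongs to $L+1$ blocks, so $\sum_\Delta\|\lambda_\Delta\|^2\le L+1$. Furthermore, $G^*\lambda_\Delta\perp W_{\min\Delta}$, so the two parts of (3.3) give

$$\sum_{k\le\min\Delta}S_k(G^*\lambda_\Delta)\le2\beta\|\lambda_\Delta\|^2.$$

Each set $\{k,\dots,N\}$ is a disjoint union of at most $L$ dyadic blocks. Using (3.4) and then the Cauchy–Schwarz inequality, we obtain

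$$\begin{aligned}\sum_{k\in\mathcal I}\langle\lambda,(I-P_k)G\xi_k\rangle^2&\le L\sum_{k=1}^NS_k\big(G^*(I-P_k)\lambda\big)\\&\le L^2\sum_\Delta\sum_{k\le\min\Delta}S_k(G^*\lambda_\Delta)\\&\le2L^2(L+1)^2Nh^2.\end{aligned}$$

Since $\lambda$ is arbitrary and $|\mathcal I|\ge N/2$, the mean of the vectors $(I-P_k)G\xi_k$ has norm at most $2L(L+1)h$. By (4.2) and (3.2),

$$\|PG\bar y\|\le\|G\bar y\|\le\alpha+r+4h+2L(L+1)h\le\alpha+2r.\qquad\square$$

Call a point $q$ *admissible* if

$$q\in\mathcal C,\qquad\|q\|\le4/3,\qquad\operatorname{dist}(q,\mathcal Z)\le r/2,\qquad\|Gq\|\le\alpha+r/2.$$

**Lemma 4.3** *For every admissible $q$, the set $R_0$ contains a mean of samples whose cuts are not deep for $q$.*

*Proof* We have $f_k(q)\le-s$ for all $k$. If $f_k(c)>0$ and $a\in\partial f_k(c)$, then $\langle a,c-q\rangle\ge f_k(c)-f_k(q)>\gamma$. Hence every cut of stage $k$ that is not deep for $q$ belongs to a sample.

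If all cuts of stage $k$ are deep for $q$, Lemma 4.1 gives $\langle\operatorname{sgn}b_k,q\rangle\ge h_L=2/\sqrt N$. The vectors $b_k$ are mutually orthogonal, because $b_k\perp W_k$ and $b_k\in W_{k+1}$. By Bessel's inequality, there are at most $N\|q\|^2/4<N/2$ such stages.

In each remaining stage, select a sample whose cut is not deep for $q$, and apply Lemma 4.2. □

So far no property of $A$ has been used. We now turn to the operator.

**Lemma 4.4** *Let $z\in\mathcal C\cap B(0,4)$ satisfy $\operatorname{res}(z)>\varepsilon$. Then there is $d\in B(0,1)$ such that $z-td\in\mathcal C$ for $0\le t\le\tau$, and*

$$\langle n(w),d\rangle>\frac1{2\kappa},\quad\forall w\in B(z,\delta).$$

*Proof* Take $d=(z-v)/\tau$, where $v$ attains the maximum defining $\operatorname{res}(z)$. For $w\in B(z,\delta)$, Assumption 3.1(b) and (c) give $\langle Aw,d\rangle\ge\frac34\operatorname{res}(z)$ and $\|Aw\|\le\frac54\kappa\operatorname{res}(z)$. The quotient is at least $3/(5\kappa)$. □

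**Lemma 4.5** *If $R_0$ is nonempty, Step 5 stops with a point $u\in R$. The points $u_t$ of the last test lie in $B(u,s)$, and the affine function*

$$\varphi(v)=\frac1{J'}\sum_{t<J'}\langle n(u_t),v-u_t\rangle$$

*is $1$-Lipschitz with $|\varphi(u)|\le s$. If $\operatorname{res}(u)>\varepsilon$, then $\varphi\ge r/(4\kappa)$ on $R_0$.*

*Proof* Let $u^*\in R$ be given by Lemma 2.1. In every test, (2.1) yields

$$\|u_t-u^*\|^2\le\|c-u^*\|^2+s^2/16.$$

If $\varrho=\|c-u_t\|>s/2$ and $a=\operatorname{sgn}(c-u_t)$, expanding the left side gives

$$\langle a,c-u^*\rangle\ge\frac{\varrho^2-s^2/16}{2\varrho}\ge\frac{3s}{16}\ge\gamma.$$

Thus every answer given in Step 5 produces a cut that is deep for $u^*$. By (4.3) and Lemma 2.4, this cannot continue to the end of the run. So Step 5 stops, with all $u_t$ in $B(c,s/2)\subset B(u,s)$. The first two properties of $\varphi$ follow.

Let $v\in R$. We have $\operatorname{diam}R\le8$ and $\|u_0-u_{J'}\|\le s$. Summing (2.1) therefore gives

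$$-\tfrac12s\sqrt{J'}\,\varphi(v)\le\|u_0-v\|^2-\|u_{J'}-v\|^2+s^2/16\le17s.$$

Hence $\varphi\ge-34/\sqrt{J'}$ on $R$.

Suppose that $\operatorname{res}(u)>\varepsilon$, and take $d$ from Lemma 4.4 at $u$. Since $s\le\delta$, we have $\varphi(u-rd)\le s-r/(2\kappa)$. For $v\in R_0$, the point $v'=\frac12(v+u-rd)$ lies in $\mathcal C$ and within distance $r$ of $R_0$, so $v'\in R$. Consequently,

$$\varphi(v)=2\varphi(v')-\varphi(u-rd)\ge\frac r{2\kappa}-s-\frac{68r}{600\kappa}\ge\frac r{4\kappa}.\qquad\square$$

The next lemma transfers information from a point near $u$ to a distant sample. It is the reason for the extra evaluations in Step 6.

**Lemma 4.6** *Let $p$ be as in Assumption 3.1(d), and let $u$ and $\varphi$ be as in Lemma 4.5. Put*

$$q=\frac{9p+(1-\ell)u}{10-\ell}.\tag{4.4}$$

*Let $y$ be a sample with $\varphi(y)\ge r/(4\kappa)$, and suppose that $z=(1-\ell)u+\ell y$ satisfies $\operatorname{res}(z)>\varepsilon$. Then the cut $(c,a)$ of this sample is deep for $q$.*

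*Proof* By (4.1) and (4.3), $z\in\mathcal C\cap B(0,4)$. Take $d$ from Lemma 4.4 at $z$, and put $w=z-6\kappa sd\in\mathcal C$. We first show that the points $y_j$ in (3.1) satisfy

$$\langle n(y_j),y_j-w\rangle\ge s.\tag{4.5}$$

Fix $w'\in B(w,s)$. Then $\|w'-z\|\le7\kappa s\le\delta$. Since $\ell r/(4\kappa)\ge10\kappa s$,

$$\varphi(w')\ge(1-\ell)\varphi(u)+\ell\varphi(y)-7\kappa s\ge-s+10\kappa s-7\kappa s>0.$$

So $\langle n(u_t),w'-u_t\rangle>0$ for some $t$, and (2.2) gives

$$\langle n(w'),u_t-w'\rangle<0.\tag{4.6}$$

The point $z'=(1-\ell)u_t+\ell y_j$ satisfies $\|z'-z\|\le s+\ell J\sigma\le2s$. By Lemma 4.4,

$$\langle n(w'),z'-w'\rangle\ge6\kappa s\langle n(w'),d\rangle-3s>0.\tag{4.7}$$

Because $z'$ lies on the segment from $u_t$ to $y_j$, inequalities (4.6) and (4.7) force $\langle n(w'),y_j-w'\rangle>0$. A second use of (2.2) gives

$$\langle n(y_j),y_j-w'\rangle>0.$$

This holds for every $w'\in B(w,s)$. In particular $n(y_j)$ is a unit vector, and the choice $w'=w+s\,n(y_j)$ proves (4.5).

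Since $y_j\in\mathcal C$ and $p\in VI(\mathcal C,A)$, pseudomonotonicity gives $\langle n(y_j),y_j-p\rangle\ge0$. The point $q'=(9p+w)/10\in\mathcal C$ therefore satisfies $\langle n(y_j),y_j-q'\rangle\ge\sigma$ for all $j$. By (2.1),

$$\|y_J-q'\|^2\le\|y-q'\|^2-J\sigma^2\le\|c-q'\|^2-J\sigma^2.$$

With $g=c-y_J$, this reads $2\langle g,c-q'\rangle\ge J\sigma^2+\|g\|^2$.

It remains to pass from $q'$ to $q$. Substituting the definitions gives

$$c-q'=(1-\ell/10)(c-q)-\zeta,\qquad\zeta=\frac{\ell(y-c)-6\kappa sd}{10},\qquad\|\zeta\|\le7\kappa\sigma.$$

It follows that

$$2(1-\ell/10)\langle g,c-q\rangle\ge J\sigma^2+\|g\|^2+2\langle g,\zeta\rangle\ge J\sigma^2-49\kappa^2\sigma^2\ge\tfrac12J\sigma^2.$$

Since $a=g/(2J\sigma)$, we conclude that $\langle a,c-q\rangle\ge\sigma/8=\gamma$. □

We can now prove the main result.

**Theorem 4.7** *Under Assumption 3.1, Algorithm 3.2 returns a point $z\in\mathcal C$ with*

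$$\operatorname{res}(z)\le\varepsilon,\qquad\operatorname{dist}(z,\mathcal Z)\le\tau,\qquad\|Gz\|\le\alpha+\tau.\tag{4.8}$$

*It makes $O(\tau^{-1}\ln^2(1/\tau))$ calls to $G$ and $G^*$, and*

$$O\left(\Big(\frac{\kappa^4}{\delta^2}+\frac{\kappa^{10}}{\tau^3}\ln^6\frac1\tau\Big)\ln\frac\kappa{\delta\tau}\right)\tag{4.9}$$

*calls to $A$, with absolute implied constants. If (d) is dropped, the algorithm may report failure, but these counts still hold and any returned point satisfies (4.8).*

*Proof* We first check that all points examined in Step 6 satisfy the last two conditions of (4.8). For $u$, this follows from (4.3). For $z=(1-\ell)u+\ell y$, convexity gives $\operatorname{dist}(z,\mathcal Z)\le3r$. By (4.2), (4.3) and (3.4),

$$\|Gz\|\le(1-\ell)(\alpha+4r)+\ell(\alpha+r+4h)+3\ell\sqrt N\,h\le\alpha+4r+3h\le\alpha+\tau.$$

Now assume (d). The point $p$ is admissible, so $R_0$ is nonempty by Lemma 4.3, and Step 5 produces $u$. Suppose that every point examined in Step 6 has residual greater than $\varepsilon$.

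The point $q$ in (4.4) is a convex combination of $p$ and $u$, with weight at most $1/10$ on $u$. By (4.3), it is admissible. Lemma 4.3 gives a point $\bar y\in R_0$ that is a mean of samples whose cuts are not deep for $q$. By Lemma 4.6, each of these samples satisfies $\varphi(y)<r/(4\kappa)$. Since $\varphi$ is affine, $\varphi(\bar y)<r/(4\kappa)$, contrary to Lemma 4.5. Hence the algorithm returns a point.

By Remarks 3.4 and 3.5, each of $G$ and $G^*$ is called at most $2N$ times.

The $N$ stages contain $N^2$ calls of $D_0$. Each presents $O((N+h^2/\gamma^2)\ln(1/\gamma))$ points. Each point costs at most $J+1$ evaluations of $A$, including its share of Step 6. Step 5 presents $O((N+r^2/\gamma^2)\ln(1/\gamma))$ points, at a cost of $J'$ evaluations each. Since $Nh=2$ and $1/r\le N$, the total is

$$O\big(\kappa^2(N^3+s^{-2})\ln(1/s)\big).$$

Finally, $s^{-2}=O(\kappa^2\delta^{-2}+\kappa^8N^3)$, and (3.2) gives (4.9). □

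**Corollary 4.8** *Assume (a)–(c) of Assumption 3.1, and let $p\in VI(\mathcal C,A)\cap\mathcal Z$ satisfy $\|p\|\le1$. Without knowledge of $\|Gp\|$, at most $1+\lceil\log_2(1/\tau)\rceil$ runs of Algorithm 3.2 produce $z\in\mathcal C$ with*

$$\operatorname{res}(z)\le\varepsilon,\qquad\operatorname{dist}(z,\mathcal Z)\le\tau,\qquad\|Gz\|\le\|Gp\|+2\tau.$$

*Proof* The run with $\alpha=1$ succeeds. Bisect $[0,1]$, moving the upper endpoint after a success and the lower endpoint after a failure. A failure implies $\alpha<\|Gp\|$, so the lower endpoint never exceeds $\|Gp\|$. Once the interval has length at most $\tau$, return the point obtained at its upper endpoint. □

## 5 Lower Bounds

We now take $\mathcal C=\mathcal H=\mathcal H_3=\ell_2$ and $\alpha=0$. A method knows $\mathcal Z$ and the parameters, but it accesses $A$, $G$ and $G^*$ only through evaluations.

Call $F:\mathbb R^m\to\mathbb R^m$ a *chain* if, for each $1\le j<m$, it maps vectors supported on the first $j$ coordinates to vectors supported on the first $j+1$ coordinates. The following lemma is the standard resisting-oracle argument [2, 17].

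**Lemma 5.1** *Let $F$ be a chain, let $e_1\in\ell_2$ be a unit vector, and consider a deterministic method that makes at most $m-2$ evaluations. There is a linear isometry $U:\mathbb R^m\to\ell_2$ with first column $e_1$ such that the output $z$ of the method on $UFU^*$ satisfies $(U^*z)_m=0$.*

*Proof* Treat the output as a final query. After the $t$-th query $z_t$, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and $z_1,\dots,z_t$. Choose any remaining columns of $U$ orthogonal to all queries. Then $U^*z_t$ is supported on the first $t$ coordinates. The answer $UF(U^*z_t)$ thus depends only on the columns already chosen, so the construction is consistent. The last column is orthogonal to the output. □

**Lemma 5.2** *Let $m\ge6$ and $\Lambda=2\ln m$. There is a pseudomonotone, $3$-Lipschitz chain $V:\mathbb R^m\to B(0,1)$ such that $V(\Lambda,\dots,\Lambda)=0$, and $\|V(x)\|=1$ whenever $x_m=0$.*

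*Proof* Let $\phi(t)=e^t-1-t$ for $t>0$ and $\phi(t)=0$ otherwise. Put

$$\pi_j(\vartheta)=\min\{\Lambda,\max\{0,\vartheta-(j-1)\Lambda\}\},$$

$$\Psi(\vartheta,x)=\vartheta+\sum_{j=1}^m\phi\big(\pi_j(\vartheta)-x_j\big)-m(\Lambda+1).$$

The function $\Psi$ is locally Lipschitz, convex in $x$, and increasing in $\vartheta$ at rate at least one. It therefore has a unique zero $\vartheta(x)$, which is locally Lipschitz in $x$. Define

$$\omega_j(x)=\phi'\big(\pi_j(\vartheta(x))-x_j\big),\qquad V(x)=-\frac{\omega(x)}{\max\{1,\|\omega(x)\|\}}.$$

Clearly $V(\Lambda,\dots,\Lambda)=0$.

*Pseudomonotonicity.* The vector $V(x)$ is a positive multiple of $\nabla_x\Psi(\vartheta,x)$ at $\vartheta=\vartheta(x)$. If $\langle V(x),x'-x\rangle\ge0$, convexity gives $\Psi(\vartheta(x),x')\ge0$, and so $\vartheta(x')\le\vartheta(x)$. In the same way, $\langle V(x'),x-x'\rangle>0$ would give $\vartheta(x)<\vartheta(x')$. The two cannot hold together.

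*Chain property.* If $x_j=0$, then $\vartheta(x)<j\Lambda$. Otherwise we would have

$$0=\Psi(\vartheta(x),x)\ge\phi(\Lambda)-m(\Lambda+1)=m^2-(m+1)(\Lambda+1)>0.$$

Hence, if $x_j=\dots=x_m=0$, then $\omega_i(x)=0$ for all $i>j$. So $V$ is a chain.

*Norm.* If $x_m=0$, then $\vartheta(x)<m\Lambda$, so the sum in $\Psi(\vartheta(x),x)$ exceeds $m$. Since $\phi'\ge\phi$, some $\omega_j(x)$ exceeds $1$. Thus $\|V(x)\|=1$.

*Lipschitz bound.* Let $x$ move along a line at unit speed. Almost everywhere,

$$\dot\vartheta+\sum_j\omega_j\dot\pi_j=\langle\omega,\dot x\rangle.$$

Each $\dot\pi_j$ is zero or has the sign of $\dot\vartheta$, and $\sum_j|\dot\pi_j|\le|\dot\vartheta|$. It follows that $\sum_j(1+\omega_j)|\dot\pi_j|\le\|\omega\|$. Since $|\dot\omega_j|\le(1+\omega_j)(|\dot\pi_j|+|\dot x_j|)$, we get $\|\dot\omega\|\le1+2\|\omega\|$. Therefore

$$\|\dot V\|\le\frac{\|\dot\omega\|}{\max\{1,\|\omega\|\}}\le3.\qquad\square$$

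**Theorem 5.3** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon>0$ and $0<\tau,\delta\le c_0$. Suppose that a deterministic method achieves (4.8) on every instance of Assumption 3.1 with $\mathcal C=\mathcal H=\mathcal H_3=\ell_2$ and $\alpha=0$. Then, in the worst case, it makes*

(i) *at least $c_0\tau^{-1}$ calls to $G$ and $G^*$;*

(ii) *at least $c_0\delta^{-2}/\ln^2(1/\delta)$ calls to $A$.*

*Consequently, for $\delta\le\tau^{3/2}$, Algorithm 3.2 is optimal on this class in both counts, up to logarithmic factors.*

*Proof* (i) This is the classical obstruction for linear equations [16], adapted to our tolerances. Put $k=\lfloor1/(4\tau)\rfloor-1$ and $m=2k+1$. Define $(G_0x)_j=(x_{j-1}+x_{j+1})/2$, with $x_0=x_{m+1}=0$. Then $G_0$ is a symmetric chain of norm at most one. Its kernel contains the unit vector $(1,0,-1,0,1,\dots)/\sqrt{k+1}$.

Take $A=0$, $G=UG_0U^*$ and $\mathcal Z=\{z:\langle z,e_1\rangle\ge1/\sqrt{k+1}\}$. Assumption 3.1 holds. If the method makes at most $m-2$ calls to $G=G^*$, Lemma 5.1 gives $U$ for which $x=U^*z$ has $x_m=0$. An alternating sum of the even coordinates of $G_0x$ then gives $|x_1|\le2\sqrt k\,\|G_0x\|$. By (4.8),

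$$\frac1{\sqrt{k+1}}-\tau\le x_1\le2\sqrt k\,\tau.$$

This implies $1\le3\tau(k+1)\le3/4$, a contradiction.

(ii) Let $m$ be the largest integer with $48\delta\sqrt m\ln m\le1$. Then $m$ is of order $\delta^{-2}/\ln^2(1/\delta)$, and $m\ge6$ if $c_0$ is small. Take $G=0$, $\mathcal Z=\ell_2$ and

$$Az=2\varepsilon\,UV\big(U^*z/(24\delta)\big).\tag{5.1}$$

By Lemma 5.2, this operator is pseudomonotone and $\varepsilon/(4\delta)$-Lipschitz. It has a zero of norm $24\delta\Lambda\sqrt m\le1$, so Assumption 3.1 holds. If the method makes at most $m-2$ evaluations of $A$, Lemma 5.1 gives $U$ for which the output satisfies $\|Az\|=2\varepsilon$. This contradicts (4.8).

The last assertion follows from Theorem 4.7 with $\kappa=1$, since $\delta\le\tau^{3/2}$ means $\tau^{-3}\le\delta^{-2}$. □

**Corollary 5.4** *Fix $\nu\in(0,1]$. Consider problem (1.3) with $\mathcal C=\mathcal H=\mathcal H_3=\ell_2$, $\|G\|\le1$ and a solution in the unit ball, where $A$ is pseudomonotone and $\|Az-Az'\|\le\|z-z'\|^\nu$. As $\varepsilon\to0$, a point with*

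$$\max\{\|Az\|,\ \|Gz\|,\ \operatorname{dist}(z,\mathcal Z)\}\le\varepsilon$$

*can be found with $\widetilde O(\varepsilon^{-1})$ calls to $G$ and $G^*$ and $\widetilde O(\varepsilon^{-\max\{2/\nu,\,3\}})$ calls to $A$. For $\nu\le2/3$, both bounds are optimal among deterministic methods up to logarithmic factors. The constants may depend on $\nu$.*

*Proof* For the upper bounds, apply Theorem 4.7 with $\kappa=1$, $\tau=\varepsilon$ and $\delta=(\varepsilon/4)^{1/\nu}$.

The instance in Theorem 5.3(i) has $A=0$, so it belongs to the present class. For (5.1), put $t=\|z-z'\|$. Then

$$\|Az-Az'\|\le4\varepsilon\min\Big\{1,\frac t{16\delta}\Big\}\le4\varepsilon\Big(\frac t{16\delta}\Big)^\nu.$$

With $\delta=(4\varepsilon)^{1/\nu}/16$, this instance also belongs to the class. It gives the lower bound $\widetilde\Omega(\varepsilon^{-2/\nu})$. □

## 6 Conclusion

We considered split equality problems with one pseudomonotone operator and known convex side constraints. The linear coupling can be handled at the accelerated rate, up to logarithms, while its tolerance enters the number of operator evaluations only through an additive term and a logarithm. When the variational inequality is posed on the whole space and $\delta\le\tau^{3/2}$, this determines the joint deterministic, dimension-free oracle complexity up to logarithmic factors. In that range, the coupled problem costs essentially no more in either resource than its linear and nonlinear parts cost separately.

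Three questions are not settled here.

1. Is the additive term $\tau^{-3}$ necessary? For Lipschitz operators at equal tolerances, our method uses $\widetilde O(\varepsilon^{-3})$ evaluations, against a lower bound of $\widetilde\Omega(\varepsilon^{-2})$.
2. Can the dependence on $\kappa$ be removed for general feasible sets?
3. Do the same joint bounds hold when both pseudomonotone operators of [14] are available only through evaluations? Their product operator need not be pseudomonotone, so Lemma 4.6 does not apply to it.
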